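# The price of uniform size in high dimensional tests for functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially penalized Wald tests for functional coefficients aim at the power of an oracle who knows the active predictors, but their calibration needs a minimal signal condition on the untested coefficients. We ask how much of this power remains for an honest test, whose size is controlled without that condition. In the Gaussian linear model with known variance and given nuisance spaces, we find the separation radius, up to constants, for every fixed design, quadratic distance and ellipsoidal smoothness class. It can be polynomially larger than the oracle radius and, at the same time, polynomially smaller than the radius of every test that projects out the nuisance predictors. We then consider generalized models with $L\to\infty$ tested spline coefficients, at most $k$ active predictors out of $d$, sub-Gaussian covariates with bounded collinearity, $L^5=o(n)$ and $k\{L+\log(dn)\}=o(\sqrt n)$. Provided that $k$ predictors account asymptotically for all the collinearity, we obtain the exact maximin local power at alternatives whose nuisance coefficients are zero or strong. Honesty replaces the $L$ degrees of freedom of the oracle test by $\sum_l(1-R_l^4)^{-1}$, where the $R_l$ are partial canonical correlations between the tested and the inactive predictors.

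## 1 Introduction

Tests for functional regression coefficients were first developed for a small number of predictors; see Hilgert et al. (2013) for minimax results. Xue and Yao (2021) allow many predictors in the linear model and use a decorrelated score. Jin and Jiang (2024) treat linear hypotheses in the generalized functional linear model. Following Shi et al. (2019), they penalize only the untested coefficient functions and form a Wald statistic from $L$ spline coefficients. Their Theorem 3 gives it the noncentral $\chi^2_L$ approximation of an oracle who knows the active set. In their simulations with highly correlated brain regions, it is much more powerful than the decorrelated test.

The proof of their oracle property uses a lower bound on the norms of the nonzero untested coefficients. This matters in their application, where 68 regions are tested in turn: a local alternative in one region violates that bound in the other 67 tests. Such violations are known to distort inference based on model selection (Leeb and Pötscher, 2005). We therefore keep alternatives of the kind that Jin and Jiang consider, but require correct size for all sparse nuisance coefficients, however small. We call such a test *honest*.

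One might expect honesty to force us to project out the other predictors and pay the full variance inflation factor. For a functional hypothesis it does not. Suppose that, in the Gaussian linear model, all $L$ partial canonical correlations between the tested and the inactive predictors equal $R$. Theorem 1 shows that the oracle noncentrality needed for a fixed power has the following order.

| Oracle | Best honest test | Best test after projection |
|---|---|---|
| $\sqrt L$ | $\sqrt{L/(1-R^4)}+1/(1-R^2)$ | $\sqrt L/(1-R^2)$ |

For large $L$, an honest test pays only the square root of the variance inflation factor, and it cannot pay less.

Our contributions are as follows. First, for Gaussian errors with known variance and given nuisance spaces, we determine the honest separation radius up to constants for every fixed design. Without a smoothness constraint it has a closed form, obtained from a Stein equation. An unknown active set costs at most a factor of order $k\log d$ in the squared radius and a doubling of $k$. Second, we give a functional design on which the three columns of the table become three different polynomial rates. Third, under Conditions (A1)–(A3) below, we bound the honest local power from above and below in high dimensional generalized models, including the logistic model. The bounds agree when $k$ predictors account asymptotically for all the collinearity.

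The closest work is that of Sengupta and Janson (2024) and Paulson et al. (2025). In the Gaussian linear model of full column rank, they condition on the null sufficient statistic and gain power over the $t$- and $F$-tests when the nuisance is sparse. They prove exact validity and support the gain by geometric arguments and simulation. We determine how large such a gain can be. Conditioning, and a cross term like the one in our statistic, also appear in tests with weak instruments (Moreira, 2003), and Andrews and Stock (2007) derive power envelopes for many instruments. Separation rates for scalar hypotheses in sparse regression are studied by Xie and Huang (2026).

We borrow three techniques. These are the convex-concave treatment of quadratic detectors (Juditsky and Nemirovski, 2016), random sign priors (Ingster, 1993), and the relaxed projections used in debiasing (Javanmard and Montanari, 2014; Mitra and Zhang, 2016).

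Section 2 gives the model and the test, Section 3 the theorems, and Section 4 two examples. Proofs are in the supplementary material.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. We write $[d]=\{1,\dots,d\}$, $\Phi$ for the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Tests may be randomized.

## 2 Model, Estimation, and Test Statistic

### 2.1 Problem formulation

Given the covariates, $Y_i$ has density $\exp\{y\eta_i-\psi(\eta_i)\}$ with respect to a fixed measure. Here $\eta_i$ is the sum of $\int_0^1\beta(s)^\top X_i(s)\,ds$ and a linear function of baseline covariates. The null hypothesis is $\mathbf C\beta_{\mathcal M}(s)\equiv0$, where $\mathbf C$ has $r$ linearly independent rows.

We take the coefficient functions to be splines with $N$ basis functions. After completing $\mathbf C$ to an invertible matrix and transforming $X_{\mathcal M}$ accordingly, we can write
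$$\eta_i=x_i^\top\theta=x_{i0}^\top h+\sum_{j=1}^d x_{ij}^\top\theta_j .$$
The vector $h=\theta_0\in\mathbb R^L$, with $L=rN$, holds the spline coefficients of $\mathbf C\beta_{\mathcal M}$. Block 1, which may be empty, holds the baseline covariates and the untested combinations in $\mathcal M$. Each remaining block is one functional predictor. Put $\operatorname{supp}\theta=\{1\}\cup\{j\ge2:\theta_j\ne0\}$.

*Fixed design.* In the Gaussian case we observe $Y=X_0h+\mu+\varepsilon$, where $\varepsilon\sim N(0,I_n)$. For subspaces $\mathcal V_0\subseteq\mathcal V$ of $\mathbb R^n$, consider
$$H_0:\ h=0,\ \mu\in\mathcal V\qquad\text{vs.}\qquad H_1:\ h\neq0,\ \mu\in\mathcal V_0. \tag{1}$$
Think of $\mathcal V_0$ as the span of the active nuisance blocks and of $\mathcal V$ as the span of all nuisance blocks. The oracle replaces $\mathcal V$ by $\mathcal V_0$. A test that projects out $\mathcal V$ has the same power for all $\mu\in\mathcal V$, so it in effect replaces $\mathcal V_0$ by $\mathcal V$.

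*Random design.* Here the pairs $(Y_i,x_i)$ are independent and identically distributed, and $\Sigma=E(xx^\top)$ is unknown. For a constant $K\ge1$, let
$$\Theta_n=\{\theta:|\operatorname{supp}\theta|\le k,\ \|\theta\|_\Sigma\le K\}.$$
Tests $\phi_n$ are *honest at level* $\alpha$ if $\limsup_n\sup_{\theta\in\Theta_n,\,h=0}E_\theta\phi_n\le\alpha$. The rest of this section constructs such a test.

### 2.2 Parameter estimation

Set
$$p_n=k\{L+\log(dn)\},\qquad \epsilon_n=p_n/\sqrt n,\qquad n_1=\lceil n\epsilon_n^{1/2}\rceil,\qquad \lambda_n=\epsilon_n^{1/8}n^{-1/4}.$$
This step uses only the first $n_1$ observations. Write $|v|^2=n_1^{-1}\sum_{i\le n_1}(x_i^\top v)^2$.

Let $\tilde\theta$ maximize the likelihood subject to $|\operatorname{supp}\theta|\le k$ and $|\theta|\le2K$. Among the vectors with $|\theta-\tilde\theta|\le\lambda_n$, choose one with the smallest support, and set its tested block to zero. Call the result $\hat\theta$ and its support $\hat S$.

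### 2.3 Test statistic

For the other $n_2=n-n_1$ observations, let $w_i=\psi''(x_i^\top\hat\theta)$. Let $\mathbb X=(\mathbb X_0,\dots,\mathbb X_d)$ have rows $w_i^{1/2}x_i^\top$, and let $y$ have entries $w_i^{-1/2}\{Y_i-\psi'(x_i^\top\hat\theta)\}$. For $S'\subseteq[d]$, let $P_{S'}$ project onto the columns of the blocks in $S'$. Put $\hat D=(I-P_{\hat S})\mathbb X_0$.

For an orthogonal projection $\Pi$ of rank $L$, let $s_1,\dots,s_L$ be the cosines of the principal angles between the ranges of $\hat D$ and $\Pi$. Thus these ranges have orthonormal bases $(f_l)$ and $(g_l)$ with $\Pi f_l=s_lg_l$. Given a constant $K_1$, call $\Pi$ *admissible* if
$$\Pi P_{\hat S}=0,\qquad \max_{|S'|\le2k}\|\Pi P_{S'}\|^2\le \frac{K_1p_n}{n},\qquad \max_i\Pi_{ii}\le \frac{K_1(L+\log n)}{n},\qquad \min_ls_l\ge \frac1{K_1}. \tag{2}$$

Let $c_l=\{1-(1-s_l^2)^2\}^{-1}$, and choose an admissible $\Pi$ that minimizes $\hat\nu=\sum_lc_l$. If there is none, or if $\hat D$ has rank below $L$, accept. Otherwise define $U_l=f_l^\top y$, $W_l=g_l^\top y$, $V_l=U_l-s_lW_l$, and
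$$T=\sum_lc_l(U_l^2-V_l^2-s_l^2)=\sum_lc_l\{2s_lV_lW_l+s_l^2(W_l^2-1)\}, \tag{3}$$
$$\sigma^2=\sum_lc_l^2(4s_l^2V_l^2+2s_l^4).$$
Reject when $T>z_\alpha\sigma$.

The first form in (3) is a weighted oracle chi-square statistic minus the part that the omitted predictors could have produced. Weak nuisance coefficients can shift $V$ but hardly shift $W$, so the second form can be calibrated given $V$. A debiased test uses $W$ alone and loses the cross term.

## 3 Theoretical properties

### 3.1 Conditions

The fixed design results need none of the following conditions. In the random design, $\psi$ and $K$ are fixed, while $L,k,d$ and the law of $x$ may depend on $n$.

- **(A1)** On the whole real line, $0<\psi''\le K$ and $|\psi'''|\le K\psi''$.
- **(A2)** The sub-Gaussian norm of $v^\top x$ is at most $K\|v\|_\Sigma$ for every $v$. Moreover, $\Sigma\succeq K^{-1}\operatorname{diag}(\Sigma_{00},\dots,\Sigma_{dd})\succ0$.
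- **(A3)** Every block has dimension at most $KL$. Also $L\to\infty$, $L^5=o(n)$ and $p_n=o(\sqrt n)$.

Condition (A1) covers the linear and logistic models. Condition (A2) bounds the collinearity between blocks. It is invariant under invertible linear maps within blocks, so the eigenvalues of each predictor may decay at any rate.

### 3.2 Separation radius

In problem (1), let $P_0$ and $P$ project onto $\mathcal V_0$ and $\mathcal V$. Put
$$\Pi=I-P,\qquad D=(I-P_0)X_0,\qquad H=D^\top D,\qquad \mathcal E=D^\top\Pi D,\qquad J=H-\mathcal E .$$
Thus $H$ is the oracle information and $\mathcal E$ is the usual efficient information.

Let $A,B\succeq0$ be any $L\times L$ matrices. We measure the size of $h$ by $h^\top Ah$, for example a squared $L^2$ norm, and impose the smoothness constraint $h^\top Bh\le1$. For $G\succeq0$ and $\Omega=DGD^\top$, define
$$q(G)=\operatorname{tr}\{\Pi\,\Omega^2(I+\Omega)^{-1}\},$$
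$$\rho_*^2=\rho_*^2(\mathcal V_0,\mathcal V)=\sup\{\operatorname{tr}(AG):G\succeq0,\ q(G)\le1,\ \operatorname{tr}(BG)\le1\}.$$

**Theorem 1.** *Consider problem (1) with any fixed design, and let $\alpha,\gamma\in(0,1)$.*

*(a) For every $M\ge1$, some level $\alpha$ test has type II error at most $\alpha^{-1/2}e^{-M/20}$ whenever $\mu\in\mathcal V_0$, $h^\top Bh\le1$ and $h^\top Ah>M\rho_*^2$.*

*(b) If $0<\rho_*<\infty$, every level $\alpha$ test has power at most $\alpha+\gamma$ at some point with $\mu\in\mathcal V_0$, $h^\top Bh\le1$ and $h^\top Ah\ge\gamma^4\rho_*^2/100$.*

*(c) Suppose $B=0$ and $\mathcal E\succ0$. The Stein equation*
$$HGH-JGJ=A$$
*has a unique solution $G_*$, and $G_*\succeq0$. With $\nu=\operatorname{tr}(AG_*)$ and $\kappa=\lambda_{\max}(\mathcal E^{-1}A)$,*
$$\max(\sqrt\nu,\kappa)\le\rho_*^2\le\sqrt{2\nu}+\kappa .$$
*Moreover, $\nu_{\rm or}\le\nu\le(\nu_{\rm or}\nu_{\rm pr})^{1/2}$, where $\nu_{\rm or}=\operatorname{tr}\{(H^{-1}A)^2\}$ and $\nu_{\rm pr}=\operatorname{tr}\{(\mathcal E^{-1}A)^2\}$.*

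**Remark 1.** Apply (c) to the pairs $(\mathcal V_0,\mathcal V_0)$ and $(\mathcal V,\mathcal V)$. The squared radii of the oracle and of the best projection test are then of order $\sqrt{\nu_{\rm or}}$ and $\sqrt{\nu_{\rm pr}}$. Up to a constant, the honest squared radius is therefore at most their geometric mean plus $\kappa$, the cost of testing in the worst single direction. Since $\nu_{\rm pr}\le L\kappa^2$, the gain over projection is bounded when $L$ is bounded. It can affect rates only when the dimension of the hypothesis grows, as it does for a function. The choice $A=H$, $J=R^2H$ gives the table in Section 1.

The active set need not be known. Let $\mathcal V_S$ be the span of the nuisance blocks in $S$.

**Corollary 1.** *Take any fixed Gaussian design, with any $d$, and let $M=30k\log(d+1)+20\log\{1/(\alpha\gamma)\}$. There is one test with level $\alpha$ over all supports of size at most $k$ that has the following property. For every $|S|\le k$, its power is at least $1-\gamma$ whenever $\mu\in\mathcal V_S$, $h^\top Bh\le1$ and*
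$$h^\top Ah>M\max_{|S'|\le k}\rho_*^2(\mathcal V_S,\mathcal V_{S\cup S'}).$$
*Conversely, every test with this level obeys Theorem 1(b) for each pair $(\mathcal V_S,\mathcal V_{S\cup S'})$ with $|S\cup S'|\le k$.*

### 3.3 Local power

We now turn to the random design. Fix a sequence of null points $\theta^*\in\Theta_n$ with support $S$ and $\|\theta^*\|_\Sigma\le K/2$. Assume the minimal signal condition
$$\|\theta_j^*\|_{\Sigma_{jj}}\ge n^{-1/4}\qquad(j\in S\setminus\{1\}). \tag{4}$$
This condition only specifies where power is evaluated. Size is controlled over all null points in $\Theta_n$.

Let $Q(\theta)=E\{\psi''(x^\top\theta)xx^\top\}$ and $Q=Q(\theta^*)$. For $S'\supseteq S$, let $H_{S'}=Q_{00}-Q_{0S'}Q_{S'S'}^{-1}Q_{S'0}$. The eigenvalues $R_l^2(S')$ of $I-H_S^{-1}H_{S'}$ are the squared canonical correlations, in the Fisher metric, between $x_0$ and $x_{S'\setminus S}$ given $x_S$. Define
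$$\nu(S')=\sum_{l=1}^L\frac1{1-R_l^4(S')} .$$
The local alternatives with oracle noncentrality $\delta$ are
$$\mathcal A_n(\delta)=\{\theta:\operatorname{supp}\theta\subseteq S,\ nh^\top H_Sh=\delta,\ \|\theta-\theta^*\|_\Sigma^2\le L/n\}.$$

**Theorem 2.** *Assume (A1)–(A3) and (4), and let $0\le\delta_n=O(\sqrt L)$.*

*(a) For any sets $S'\supseteq S$ with $|S'|\le k$, all tests $\phi_n$ that are honest at level $\alpha$ satisfy*
$$\inf_{\theta\in\mathcal A_n(\delta_n)}E_\theta\phi_n\le\Phi\Big(\frac{\delta_n}{\sqrt{2\nu(S')}}-z_\alpha\Big)+o(1).$$
*This holds even if the tests use the law of $x$.*

*(b) If $K_1$ is a large enough constant depending on $K$ and $\psi$, the test of Section 2.3 is honest at level $\alpha$ and satisfies*
$$\inf_{\theta\in\mathcal A_n(\delta_n)}E_\theta\phi_n\ge\Phi\Big(\frac{\delta_n}{\sqrt{2\nu([d])}}-z_\alpha\Big)-o(1).$$

*In particular, this test is asymptotically maximin whenever $\nu(S')/\nu([d])\to1$ for some $S'$ as in (a).*

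The last condition holds if $k=d$. It also holds if $S$ and the support of the weighted regression of $x_0$ on the other blocks together contain at most $k$ blocks. Section 4.2 gives a case in which that regression is dense.

The oracle approximation $\chi^2_L(\delta_n)$ gives the power $\Phi(\delta_n/\sqrt{2L}-z_\alpha)+o(1)$. The next result shows what it costs to attain this power.

**Corollary 2.** *Under the conditions of Theorem 2, suppose that $\liminf\nu(S')/L>1$ for some $S'$ as in (a). Suppose also that, for every $x>0$, tests $\phi_n$ have power at least $\Phi(x-z_\alpha)-o(1)$ uniformly over $\mathcal A_n(x\sqrt{2L})$. Then $\sup_{\theta\in\Theta_n,\,h=0}E_\theta\phi_n\to1$.*

**Remark 2.** Suppose that the true linear predictor differs from its spline version by an error $e$ with $nE(e^2)\to0$ uniformly. The Kullback–Leibler divergence between the two sample laws is at most $nKE(e^2)/2$. Hence the size and power statements of Theorem 2(b) still hold.

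## 4 Examples

### 4.1 Collinearity that increases with frequency

Let $n$ be even and let $(\varphi_l)$ be an orthonormal basis of $L^2[0,1]$. Let $e_l,e_l'$, for $l\le n/2$, be mutually orthogonal vectors in $\mathbb R^n$ of norm $\sqrt n$. For $a>1/2$ and $b\ge0$, define two predictors by
$$X_{i1}=\sum_{l\le n/2}l^{-a}\{(1-l^{-2b})^{1/2}e_{li}+l^{-b}e'_{li}\}\varphi_l,\qquad X_{i2}=\sum_{l\le n/2}l^{-a}e_{li}\varphi_l .$$
Both have empirical covariance eigenvalues $l^{-2a}$, and the variance inflation factor of the $l$th component is $l^{2b}$.

In the Gaussian linear model, test $\beta_1=0$ against $\|\beta_1\|_{L^2}\ge\rho$, subject to $\sum_ll^{2\omega}\langle\beta_1,\varphi_l\rangle^2\le1$ with $\omega>0$.

**Corollary 3.** *Fix a level $\alpha$ and a target power in $(\alpha,1)$. The smallest $\rho$ at which this power is attainable is of order $n^{-\omega/(2\omega+2a+g)}$, with $g$ as follows.*

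| Problem | $\beta_2$ under $H_0$ | $\beta_2$ under $H_1$ | $g$ |
|---|---|---|---|
| Oracle | zero | zero | $1/2$ |
| Honest | arbitrary | zero | $\max(1/2+b,\ 2b)$ |
| Projection | arbitrary | arbitrary | $1/2+2b$ |

The first and last rows are the known rates for signal detection in inverse problems (Ingster et al., 2012; Laurent et al., 2012). The middle row lies strictly between them for every $b>0$. For $b\le1/2$, honesty costs exactly half of the collinearity exponent. For $b>1/2$, the worst single direction determines the rate.

### 4.2 Equicorrelated regions

Consider the linear model with centered Gaussian scores, an empty block 1 and no active nuisance predictor. Let $\Sigma=\{(1-\vartheta)I+\vartheta\mathbf 1\mathbf 1^\top\}\otimes\Sigma_{00}$ with $\vartheta\in(0,1)$ fixed. Assume (A3) and $d\ge k\to\infty$.

With $j$ nuisance predictors, every squared canonical correlation is $j\vartheta^2/\{1+(j-1)\vartheta\}$, which tends to $\vartheta$. The two bounds of Theorem 2 therefore agree, with $\nu([d])\sim L/(1-\vartheta^2)$.

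To match the oracle power, the best honest test needs the noncentrality multiplied by $(1-\vartheta^2)^{-1/2}$. A $\chi_L^2$ test based on the efficient information needs the factor $(1-\vartheta)^{-1}$. Jin and Jiang report an average pairwise correlation near $0.6$ in their simulated spectra. At $\vartheta=0.6$, the two factors are $1.25$ and $2.5$.

## 5 Conclusion and discussion

Under nonvanishing collinearity, the oracle power of the partially penalized Wald test cannot be combined with uniform size. Full projection, however, gives up more than is necessary. The relevant information is the operator $G\mapsto HGH-JGJ$, whereas projection uses $G\mapsto(H-J)G(H-J)$.

The gain requires the nuisance under the alternative to lie in the smaller space. If power is demanded for every $\mu\in\mathcal V$, the projection radius is optimal. Our tests establish attainability only: Theorem 1(a) is an existence result, and the test of Section 2 searches over supports. We have not optimized the condition $L^5=o(n)$. The exact power also remains open when no $k$ predictors account for the collinearity.

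# Supplementary material

## S1 Some useful lemmas

**Lemma 1.** *In the notation of Section 3.2, let $\Sigma_1=I+\Omega$ and $\Sigma_0=I+P\Omega P$. Let $\Lambda$ be the density of $N(0,\Sigma_1)$ with respect to $N(0,\Sigma_0)$.*

*(a) The total variation distance between the two laws is at most $\sqrt{q(G)}/2$.*

*(b) Under $N(0,\Sigma_1)$, we have $E(\Lambda^{-1/2})\le\{1+q(G)/4\}^{-1/4}$.*

*(c) Under $N(\mu,I)$ with $\mu\in\mathcal V$, we have $E(\Lambda)=1$.*

*(d) For $0\le t\le1$, we have $q(tG)\le tq(G)$.*

*Proof.* Note that $q(G)=\operatorname{tr}\{\Pi(\Sigma_1+\Sigma_1^{-1}-2I)\}$. With respect to $\mathcal V\oplus\mathcal V^\perp$, the matrix $\Sigma_0$ is block diagonal. Its first block equals that of $\Sigma_1$, and its second is the identity.

(a) We have $\operatorname{tr}(\Sigma_0^{-1}\Sigma_1)-n=\operatorname{tr}\{\Pi(\Sigma_1-I)\}$. By the Schur complement formula, $\det\Sigma_0/\det\Sigma_1$ is the determinant of the second diagonal block of $\Sigma_1^{-1}$. Its logarithm is at most $\operatorname{tr}\{\Pi(\Sigma_1^{-1}-I)\}$. The Kullback–Leibler divergence is thus at most $q(G)/2$, and Pinsker's inequality gives the claim.

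(b) Let $\Gamma=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$ have eigenvalues $\ell_i$. Since $\Sigma_0\Pi=\Pi$ and $\Gamma+\Gamma^{-1}\succeq2I$,
$$q(G)=\operatorname{tr}\{\Pi(\Gamma+\Gamma^{-1}-2I)\}\le\sum_i(\ell_i-1)^2/\ell_i .$$
The expectation in (b) is the Hellinger affinity $\prod_i\{1+(\ell_i-1)^2/(4\ell_i)\}^{-1/4}$. Now use $\prod_i(1+u_i)\ge1+\sum_iu_i$ for $u_i\ge0$.

(c) The vector $PY$ has the same distribution under both laws. Hence $\Lambda$ is a conditional density of $\Pi Y$ given $PY$, divided by the standard normal density. Under the null, $\Pi Y$ is standard normal on $\mathcal V^\perp$ and independent of $PY$.

(d) Apply $(tu)^2/(1+tu)\le tu^2/(1+u)$ to the eigenvalues of $\Omega$. ∎

**Lemma 2.** *Let $Z$ be a standard normal vector and let $F$ be symmetric.*

*(a) If $F\succeq0$ and $F\neq0$, then $\Pr(Z^\top FZ\le\eta\operatorname{tr}F)\le\sqrt{e\eta}$ for $\eta>0$.*

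*(b) Let $Z^\top FZ-\operatorname{tr}F+u^\top Z$ have variance $v^2$. Along any sequence with $\|F\|/v\to0$, this variable divided by $v$ converges in law to $N(0,1)$.*

*Proof.* Diagonalize $F$, with eigenvalues $\ell_i$. For (a), take $\operatorname{tr}F=1$. Then $E\exp(-tZ^\top FZ)\le(1+2t)^{-1/2}$, and Markov's inequality with $t=1/(2\eta)$ gives the claim. For (b), the logarithm of the moment generating function at $t/v$ is
$$\sum_i\Big\{\frac{t^2u_i^2}{2v^2(1-2t\ell_i/v)}-\frac{t\ell_i}v-\frac12\log\Big(1-\frac{2t\ell_i}v\Big)\Big\}=\frac{t^2}2+O(\|F\|/v).\qquad∎$$

**Lemma 3** (Yurinskii's coupling; Pollard, 2002, Chapter 10, Theorem 10). *Let $\xi_i$ be independent centered vectors in $\mathbb R^m$, let $u>0$, and put $b_u=mu^{-3}\sum_iE\|\xi_i\|^3$. On a suitable probability space, there is a centered Gaussian vector with the covariance of $\sum_i\xi_i$ whose distance from that sum exceeds $3u$ with probability at most $C_0b_u(1+|\log b_u|/m)$. Here $C_0$ is universal.*

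In particular, the distance can be made $o_p(1)$ when $m\sum_iE\|\xi_i\|^3\to0$.

The remaining lemmas assume (A1)–(A3). Constants $c,C>0$ do not depend on $n$.

**Lemma 4.** *Let $\|\theta\|_\Sigma,\|\theta'\|_\Sigma\le2K$.*

*(a) We have $c\Sigma\preceq Q(\theta)\preceq K\Sigma$ and $|v^\top\{Q(\theta)-Q(\theta')\}v|\le C\|\theta-\theta'\|_\Sigma\|v\|_\Sigma^2$. Every Schur complement $H_{S'}$ formed from $Q(\theta)$ lies between $c\Sigma_{00}$ and $K\Sigma_{00}$.*

*Next, let $\mathcal U$ be a fixed union of at most $(d+1)^{2k}$ subspaces, each of dimension at most $CkL$. Take a sample of size $n'$ with $p_n\le n'\le n$. Let $w(x)$ be either $1$ or $\psi''(x^\top\theta)$, and fix $\zeta\in(0,1/2)$. With probability tending to one, the following bounds hold, with $C$ free of $\zeta$.*

*(b) For all $v\in\mathcal U$,*
$$\Big|\frac1{n'}\sum_iw(x_i)(v^\top x_i)^2-E\{w(x)(v^\top x)^2\}\Big|\le C(p_n/n')^{1/2}\|v\|_\Sigma^2 .$$

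*(c) For all $v\in\mathcal U$ and all index sets $\mathcal I$ with $|\mathcal I|\le\zeta n'$,*
$$\sum_{i\in\mathcal I}(v^\top x_i)^2\le C\{n'\zeta\log(e/\zeta)+p_n\}\|v\|_\Sigma^2 .$$

*(d) On a given subspace of dimension $m$, we have $\max_i(v^\top x_i)^2\le C(m+\log n)\|v\|_\Sigma^2$.*

*Proof.* (a) By the Cauchy–Schwarz and Markov inequalities,
$$E\{(v^\top x)^2\mathbf 1(|x^\top\theta|>u)\}\le C\|v\|_\Sigma^2/u.$$
Take $u=2C$. Since $\psi''$ is bounded below on $[-u,u]$, this gives $Q(\theta)\succeq c\Sigma$. The upper bound is immediate, and the Lipschitz bound follows from $|\psi'''|\le K^2$. Finally, $a^\top H_{S'}a$ is the minimum of $v^\top Q(\theta)v$ over vectors with tested block $a$ and other nonzero blocks in $S'$. The bounds on $H_{S'}$ now follow from (A2).

(b), (c) We use Theorem 5.39 of Vershynin (2010). If an $n'\times m$ matrix has independent isotropic sub-Gaussian rows, its singular values lie within $C\sqrt m+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-ct^2}$. The constants depend only on the sub-Gaussian norm. Whiten on each subspace and take a union bound. For (c), also take the union over the at most $\exp\{n'\zeta\log(e/\zeta)\}$ sets $\mathcal I$.

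(d) Apply the sub-Gaussian tail bound to each $i$ and each point of a $1/2$-net of the unit sphere, of size at most $5^m$. ∎

In particular, $1-R_l^2(S')\ge c$, and so $L\le\nu(S')\le CL$.

Below, $\theta$ is an arbitrary sequence of null points in $\Theta_n$, or of points in $\mathcal A_n(\delta_n)$. A statement proved for every such sequence holds uniformly. Note that $\mathcal A_n(\delta_n)\subset\Theta_n$ for large $n$, and that $L/n\le\lambda_n^2=o(n^{-1/2})$.

**Lemma 5.** *With probability tending to one, $|\hat S|\le k$ and $\|\hat\theta-\theta\|_\Sigma\le C\lambda_n$. If $\theta\in\mathcal A_n(\delta_n)$, then also $\hat S=S$.*

*Proof.* By Lemma 4(b), $|v|=\{1+o(1)\}\|v\|_\Sigma$ uniformly over vectors with support of size at most $2k$. Hence $\theta$ is feasible for the likelihood maximization. With $\Delta_i=x_i^\top(\tilde\theta-\theta)$, this gives
$$\sum_{i\le n_1}\{\psi(\eta_i+\Delta_i)-\psi(\eta_i)-\psi'(\eta_i)\Delta_i\}\le\sum_{i\le n_1}\{Y_i-\psi'(\eta_i)\}\Delta_i .$$
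Given the covariates, the errors are independent and sub-Gaussian, because $\psi''\le K$. A net argument and a union bound over supports show that the right side is at most $C(p_n\sum_i\Delta_i^2)^{1/2}$ with probability tending to one.

At most $8K^2n_1/u^2$ indices have $|\eta_i|>u$ or $|\eta_i+\Delta_i|>u$. For a large constant $u$, Lemma 4(c) shows that these indices carry at most half of $\sum_i\Delta_i^2$. The left side is therefore at least $c\sum_i\Delta_i^2$. It follows that
$$|\tilde\theta-\theta|^2\le Cp_n/n_1\le C\epsilon_n^{1/2}n^{-1/2}=o(\lambda_n^2).$$

Thus $\theta$ is a candidate in the second step of Section 2.2. The chosen vector has support no larger than that of $\theta$ and is within $C\lambda_n$ of $\theta$ in $\|\cdot\|_\Sigma$. By (A2), the same bound holds for each block.

If $\theta\in\mathcal A_n(\delta_n)$, then (4) and (A2) give $\|\theta_j\|_{\Sigma_{jj}}\ge n^{-1/4}/2$ for $j\in S\setminus\{1\}$. Hence $\hat S\supseteq S$, and so $\hat S=S$. Finally, $\|h\|_{\Sigma_{00}}^2\le KL/n$ in both cases. Setting the tested block to zero therefore adds at most $C\lambda_n$ to the error. ∎

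**Lemma 6.** *Let $K_1$ be large enough. With probability tending to one, $\hat D$ has rank $L$, the projection onto its range has diagonal entries at most $C(L+\log n)/n$, and an admissible $\Pi$ exists. If $\theta\in\mathcal A_n(\delta_n)$, then also $\hat\nu\le\{1+o(1)\}\nu([d])$ and $\|\hat Dh\|^2=\{1+o(1)\}\delta_n$.*

*Proof.* Condition on the first sample, on the event of Lemma 5. Give coefficient vectors the inner product defined by $Q(\hat\theta)$, and denote its Schur complements by $\hat H_{S'}$.

For $a\in\mathbb R^L$, let $u(a)$ be the residual of $(a,0,\dots,0)$ after projection onto the blocks in $\hat S$. Let $v(a)$ be its residual after projection onto all nuisance blocks. Then
$$\langle u(a),u(a')\rangle=a^\top\hat H_{\hat S}a',\qquad \langle u(a),v(a')\rangle=\langle v(a),v(a')\rangle=a^\top\hat H_{[d]}a'. \tag{5}$$

Apply Lemma 4(b) to the spaces spanned by the ranges of $u$ and $v$ and at most $2k$ nuisance blocks. On each such space, $n_2^{-1/2}\mathbb X$ preserves inner products of unit vectors up to an error $\iota=C(p_n/n)^{1/2}$. Hence
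$$\|P_{\hat S}\mathbb Xu(a)\|\le C\iota\|\mathbb Xu(a)\|,\qquad \|P_{S'}\mathbb Xv(a)\|\le C\iota\|\mathbb Xv(a)\|\quad(|S'|\le2k). \tag{6}$$
We have $\hat Da=(I-P_{\hat S})\mathbb Xu(a)$. Let $\Pi^\circ$ project onto the range of $(I-P_{\hat S})\mathbb Xv(\cdot)$. By (6), both ranges have dimension $L$, and $\Pi^\circ$ satisfies the first two conditions in (2).

Next, $P_{\hat S}\mathbb Xv(a)=\mathbb Xv'$ for a vector $v'$ on the blocks in $\hat S$ with $\|v'\|_\Sigma\le C\iota\|v(a)\|_\Sigma$. By Lemma 4(d), every squared entry of $(I-P_{\hat S})\mathbb Xv(a)$ is at most
$$C(L+\log n+\iota^2p_n)\|v(a)\|_\Sigma^2 .$$
The squared norm of this vector is at least $cn\|v(a)\|_\Sigma^2$, and $\iota^2p_n\to0$. This proves the third condition in (2). The same argument, with $u$ in place of $v$, gives the bound for $\hat D$.

By (5) and (6), the squared cosines for $\Pi^\circ$ differ by $O(\iota)$ from the eigenvalues of $\hat H_{\hat S}^{-1}\hat H_{[d]}$. These eigenvalues are bounded below by Lemma 4(a), so $\Pi^\circ$ is admissible. Also $\|\hat Dh\|^2=\{1+O(\iota)\}n_2h^\top\hat H_{\hat S}h$.

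Under the alternative, $\hat S=S$ and $\|\hat\theta-\theta^*\|_\Sigma\to0$. By Lemma 4(a), each $\hat H_{S'}$ is then within a factor $1+o(1)$ of $H_{S'}$ as a quadratic form. The last two claims follow because $n_2/n\to1$ and the chosen $\Pi$ minimizes $\hat\nu$. ∎

## S2 Main proofs

**Proof of Theorem 1.**

(a) Let $\mathcal F$ be the set of functions $f(Y)=Y^\top FY+c_0$, with $F$ symmetric, such that $FP_0=0$, $I+F\succ0$, and $E(e^f)\le1$ at every null point. This set is convex.

For $Y\sim N(m,I)$, put $\Psi(f,m)=\log E(e^{-f/2})$. This is finite, and it is convex in $f$ by Hölder's inequality. Gaussian integration gives
$$\Psi(f,m)=\Psi(f,0)+m^\top F'm,\qquad F'=\{(I+F)^{-1}-I\}/2.$$
Jensen's inequality gives $\Psi(f,0)\ge0$. Since $FP_0=0$, we have $\Psi(f,X_0h+\mu)=\Psi(f,Dh)$ for $\mu\in\mathcal V_0$.

Take finitely many vectors $h_i$ satisfying the conditions in (a), and probability weights $\pi_i$. The matrix $G=M^{-1}\sum_i\pi_ih_ih_i^\top$ satisfies $\operatorname{tr}(BG)\le1$ and $\operatorname{tr}(AG)>\rho_*^2$. Hence $q(G)>1$.

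Let $f=\log\Lambda$, with $\Lambda$ from Lemma 1. Its matrix $F=(\Sigma_0^{-1}-\Sigma_1^{-1})/2$ vanishes on $\mathcal V_0$ and satisfies $F\succeq-I/2$. By Lemma 1(c), $f\in\mathcal F$. Using $M\ge1$, Jensen's inequality and Lemma 1(b), we obtain
$$\begin{aligned}\sum_i\pi_i\Psi(f,Dh_i)&=\Psi(f,0)+M\operatorname{tr}(F'\Omega)\le M\,E_{m\sim N(0,\Omega)}\Psi(f,m)\\&\le M\log E_{N(0,\Sigma_1)}(\Lambda^{-1/2})\le-\tfrac M4\log\tfrac54<-\tfrac M{20}.\end{aligned}$$

For finitely many real convex functions on a convex set, either all are negative at a common point, or some convex combination of them is nonnegative everywhere (Fan et al., 1957). Apply this to the functions $\Psi(\cdot,Dh_i)+M/20$. The display excludes the second case. So one $f\in\mathcal F$ has $\Psi(f,Dh_i)<-M/20$ for all $i$.

By Markov's inequality, the test $\mathbf 1(e^f\ge1/\alpha)$ has level $\alpha$. Its type II error is at most $\alpha^{-1/2}e^{-M/20}$ at each $h_i$, for every $\mu\in\mathcal V_0$.

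Finally, the set of all tests is weak-$*$ compact in $L^\infty(\mathbb R^n)$, and each size or power constraint is weak-$*$ closed. The finite intersection property gives one test that satisfies all the constraints.

(b) We may assume $\alpha+\gamma<1$. Choose a feasible $G$ with $\operatorname{tr}(AG)\ge\rho_*^2/2$, and draw $h\sim N(0,tG)$ with $t=\gamma^2/4$. Under the alternative take $\mu=-P_0X_0h$, so that the mean is $Dh$. Under the null take the mean $PDh$.

By Lemma 1(a) and (d), the two mixtures are within $\gamma/4$ in total variation. The average power is therefore at most $\alpha+\gamma/4$.

Markov's inequality gives $\Pr(h^\top Bh>1)\le t\le\gamma/4$. Lemma 2(a) with $\eta=\gamma^2/(4e)$ gives
$$\Pr\{h^\top Ah<\gamma^4\rho_*^2/(32e)\}\le\gamma/2,$$
and $32e<100$. If the power exceeded $\alpha+\gamma$ at every point described in (b), its average would exceed $(\alpha+\gamma)(1-3\gamma/4)\ge\alpha+\gamma/4$. This is a contradiction.

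(c) All quantities in the bounds are invariant under a change of basis for $h$. We may therefore take $H=I$, $J=\operatorname{diag}(R_l^2)$ and $\mathcal E=\operatorname{diag}(s_l^2)$, where $s_l^2=1-R_l^2>0$. The Stein equation then has the unique solution
$$(G_*)_{ll'}=\frac{A_{ll'}}{1-R_l^2R_{l'}^2},\qquad\text{that is,}\qquad G_*=\sum_{j\ge0}J^jAJ^j\succeq0 .$$
Since $D$ now has orthonormal columns, $q(G)=\operatorname{tr}\{\mathcal EG^2(I+G)^{-1}\}$. We use the inequalities
$$\max(s_l^2,s_{l'}^2)\le1-R_l^2R_{l'}^2\le s_l^2+s_{l'}^2. \tag{7}$$

By (7), $\operatorname{tr}(\mathcal EG_*^2)\le\nu$. If $A\ne0$, the matrix $G_*/\sqrt\nu$ is therefore feasible, which gives $\rho_*^2\ge\sqrt\nu$. Next choose $h$ with $h^\top\mathcal Eh=1$ and $h^\top Ah=\kappa$. Since $q(G)\le\operatorname{tr}(\mathcal EG)$, the matrix $hh^\top$ is feasible, which gives $\rho_*^2\ge\kappa$.

For the upper bound, write any feasible $G$ as $G_1+G_2$, where $G_1=G(I+G)^{-1}$ and $G_2=G^2(I+G)^{-1}$. Since $A\preceq\kappa\mathcal E$, we have $\operatorname{tr}(AG_2)\le\kappa q(G)\le\kappa$. Since $G_1^2\preceq G_2$, the Cauchy–Schwarz inequality and (7) give
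$$\{\operatorname{tr}(AG_1)\}^2\le\nu\sum_{l,l'}(G_1)_{ll'}^2(1-R_l^2R_{l'}^2)\le2\nu\operatorname{tr}(\mathcal EG_1^2)\le2\nu .$$

Finally, $\nu_{\rm or}=\sum A_{ll'}^2$ and $\nu_{\rm pr}=\sum A_{ll'}^2/(s_l^2s_{l'}^2)$. By (7),
$$\nu_{\rm or}\le\nu\le\sum_{l,l'}A_{ll'}^2/(s_ls_{l'})\le(\nu_{\rm or}\nu_{\rm pr})^{1/2}.\qquad∎$$

**Proof of Corollary 1.** There are $m\le(d+1)^k$ supports of size at most $k$. Let $\phi_{S,S'}$ be the test from Theorem 1(a) for the pair $(\mathcal V_S,\mathcal V_{S\cup S'})$, at level $\alpha/m$. Put $\phi=\min_{S'}\max_S\phi_{S,S'}$.

At a null point with support $S'$, we have $E\phi\le\sum_SE\phi_{S,S'}\le\alpha$. At one of the stated alternatives,
$$E(1-\phi)\le\sum_{S'}E(1-\phi_{S,S'})\le m^{3/2}\alpha^{-1/2}e^{-M/20}\le\gamma.$$
The converse holds because the null contains $\mathcal V_{S\cup S'}$ when $|S\cup S'|\le k$. ∎

**Proof of Theorem 2(a).**

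*Step 1: two priors.* Write $R_l=R_l(S')$ and $\nu=\nu(S')$. Choose a basis $(a_l)$ of $\mathbb R^L$ in which $H_S=I$ and $H_{S'}=\operatorname{diag}(1-R_l^2)$.

In the inner product defined by $Q$, let $u_l$ be the residual of $(a_l,0,\dots,0)$ after projection onto the blocks in $S$. Let $v_l$ be the projection of $u_l$ onto the blocks in $S'$. Vectors with different indices are orthogonal, and
$$\langle u_l,u_l\rangle=1,\qquad\langle u_l,v_l\rangle=\langle v_l,v_l\rangle=R_l^2. \tag{8}$$

Put $\tau_l^2=\delta_n/\{\nu(1-R_l^4)\}$. Then $\sum_l\tau_l^2=\delta_n$ and $\max_l\tau_l^2=O(L^{-1/2})$. Let $t_l=\pm\tau_l$ with independent fair signs, and consider the priors
$$\theta^*+n^{-1/2}\sum_lt_lu_l\qquad\text{and}\qquad\theta^*+n^{-1/2}\sum_lt_lv_l .$$
Both perturbations have squared $\Sigma$-norm $O(\sqrt L/n)$. For large $n$, the first prior lies in $\mathcal A_n(\delta_n)$ and the second lies in the null part of $\Theta_n$. Let $\Lambda_1$ and $\Lambda_0$ be their mixture likelihood ratios with respect to $\theta^*$. All probabilities below are computed under $\theta^*$.

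*Step 2: expansion of the likelihood ratios.* Let $U_l=n^{-1/2}\sum_i\{Y_i-\psi'(\eta_i)\}u_l^\top x_i$, and define $V_l$ in the same way with $v_l$. Their covariances are given by (8).

The two $L\times L$ empirical information matrices differ from their means by $O_p(L/\sqrt n)$ in Frobenius norm. The vectors $(u_l^\top x)_l$ and $(v_l^\top x)_l$ have norms with third moment $O(L^{3/2})$. Since $\|t\|^2=O(\sqrt L)$, Taylor's formula shows that the two log likelihood ratios at $t$ are
$$\sum_l(t_lU_l-\tau_l^2/2)\qquad\text{and}\qquad\sum_l(t_lV_l-\tau_l^2R_l^2/2),$$
up to an error $O_p(L^{3/2}n^{-1/2}+L^{9/4}n^{-1/2})=o_p(1)$ that is uniform over the signs. Averaging over the signs gives
$$\log\Lambda_1=\sum_l\{\log\cosh(\tau_lU_l)-\tau_l^2/2\}+o_p(1),$$
$$\log\Lambda_0=\sum_l\{\log\cosh(\tau_lV_l)-\tau_l^2R_l^2/2\}+o_p(1).$$

By Lemma 3 and $L^5=o(n)$, the vector $(U,V)$ is within $o_p(1)$ of a Gaussian vector with the same covariance. The gradients of the two sums have norm at most $\max_l\tau_l^2\,\|(U,V)\|=O_p(1)$. We may therefore take $(U,V)$ to be Gaussian.

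Using $\log\cosh z=z^2/2-z^4/12+O(z^6)$, we obtain $\log\Lambda_0=\zeta_0+o_p(1)$ and $\log\Lambda_1=\zeta_0+\zeta_1+o_p(1)$, where
$$\zeta_0=\tfrac12\sum_l\tau_l^2(V_l^2-R_l^2)-\tfrac14\sum_l\tau_l^4R_l^4,$$
$$\zeta_1=\tfrac12\sum_l\tau_l^2(U_l^2-V_l^2-1+R_l^2)-\tfrac14\sum_l\tau_l^4(1-R_l^4).$$
These variables are uncorrelated, because $\operatorname{cov}(U_l^2,V_l^2)=\operatorname{var}(V_l^2)=2R_l^4$. Each has bounded variance and mean equal to minus half its variance. Moreover,
$$\operatorname{var}(\zeta_1)=\tfrac12\sum_l\tau_l^4(1-R_l^4)=\delta_n^2/(2\nu).$$

*Step 3: the power bound.* It suffices to work along subsequences on which both variances converge. Let $\delta_n/\sqrt{2\nu}\to x$. By Lyapunov's theorem, $(\zeta_0,\zeta_1)$ converges in law to a pair $(\bar\zeta_0,\bar\zeta_1)$ of independent, possibly degenerate, normal variables with $Ee^{\bar\zeta_0}=Ee^{\bar\zeta_1}=1$. Since $E\Lambda_1=1$, the sequence $\Lambda_1$ is uniformly integrable.

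Let $c_0=\exp(xz_\alpha-x^2/2)$. Then
$$E(\phi_n\Lambda_1)-c_0E(\phi_n\Lambda_0)\le E(\Lambda_1-c_0\Lambda_0)_+\longrightarrow E(e^{\bar\zeta_1}-c_0)_+=\Phi(x-z_\alpha)-c_0\alpha .$$
Honesty gives $E(\phi_n\Lambda_0)\le\alpha+o(1)$. The minimum power over $\mathcal A_n(\delta_n)$ is at most $E(\phi_n\Lambda_1)$, which proves the claim. ∎

**Proof of Theorem 2(b).**

*Step 1: Gaussian approximation.* Work on the events of Lemmas 5 and 6. For the second sample, put $\Delta_i=x_i^\top(\theta-\hat\theta)$. This sample is independent of $\hat\theta$, so (A2) gives
$$\max_i|\Delta_i|=o_p(1),\qquad\sum_i\Delta_i^2=O_p(n\lambda_n^2),\qquad\sum_i\Delta_i^4=O_p(n\lambda_n^4)=o_p(1).$$
By (A1), $\log\psi''$ is $K$-Lipschitz. Taylor's formula therefore gives
$$y=\mathbb X(\theta-\hat\theta)+\xi+\mathrm{rem},\qquad \xi_i=w_i^{-1/2}\{Y_i-\psi'(\eta_i)\},\qquad|\mathrm{rem}_i|\le C\Delta_i^2 .$$
In particular, $\|\mathrm{rem}\|=o_p(1)$.

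Condition on the first sample and on all covariates. This fixes $\Pi$, $f_l$, $g_l$ and $s_l$. The $\xi_i$ are independent and centered, with variances $1+O(|\Delta_i|)$. Their third absolute moments are at most $C\exp(3K|x_i^\top\hat\theta|/2)$, and these bounds sum to $O_p(n)$.

Let $\mathbb B$ have the $2L$ columns $f_l,g_l$. Its squared row norms are at most $C(L+\log n)/n$. Since $L(L+\log n)^{3/2}n^{-1/2}\to0$, Lemma 3 couples $\mathbb B^\top\xi$, within $o_p(1)$, to $\mathbb B^\top\operatorname{diag}\{(\operatorname{var}\xi_i)^{1/2}\}Z$, where $Z$ is standard normal.

Replacing the diagonal matrix by $I$ has conditional mean squared error at most $C(L+\log n)n^{-1}\sum_i\Delta_i^2=o_p(1)$. Thus, in Euclidean norm,
$$(U,W)=\mathbb B^\top\{\mathbb X(\theta-\hat\theta)+Z\}+o_p(1). \tag{9}$$

Admissibility gives $1\le c_l\le K_1^2$ and $\sigma^2\asymp\|V\|^2+L$. If $\|W\|=O_p(\sqrt L)$, as it is in both cases below, an $o_p(1)$ change in $(V,W)$ changes $T$ by $o_p(\sigma)$ and $\sigma$ by $o_p(1)$. We may therefore drop such errors.

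*Step 2: size.* Under the null, $\theta-\hat\theta$ involves at most $2k$ nuisance blocks and has tested block zero. By (2),
$$\|\Pi\mathbb X(\theta-\hat\theta)\|^2=O_p(p_n\lambda_n^2)=o_p(1).$$
In (9) we may thus take $W_l=g_l^\top Z$. The vectors $f_l-s_lg_l$ are orthogonal to the range of $\Pi$, so $W$ is standard normal and independent of $V$.

Given $V$, the statistic (3) has mean zero and variance $\sigma^2\ge cL$. Its quadratic coefficients satisfy $c_ls_l^2\le1$. Lemma 2(b) shows that $T/\sigma$ is asymptotically standard normal, uniformly in $V$. The rejection probability tends to $\alpha$.

*Step 3: power.* Under the alternative, $\hat S=S$. Hence $\mathbb X(\theta-\hat\theta)-\hat Dh$ lies in the range of $P_{\hat S}$, which is orthogonal to all $f_l$ and $g_l$.

Put $t_l=f_l^\top\hat Dh$ and $\hat R_l^2=1-s_l^2$. In (9), the variables $U_l$, $W_l$ and $V_l$ have means $t_l$, $s_lt_l$ and $\hat R_l^2t_l$, and variances $1$, $1$ and $\hat R_l^2$. All the $V_l$ and $W_l$ are mutually independent. Therefore
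$$E(T)=\sum_lc_l(1-\hat R_l^4)t_l^2=\|\hat Dh\|^2=\{1+o(1)\}\delta_n .$$

Since $4s_l^2\hat R_l^2+2s_l^4=2/c_l$, both $\operatorname{var}(T)$ and $E(\sigma^2)$ equal $2\hat\nu+O(\delta_n)$. Also $\operatorname{var}(\sigma^2)=O(L)$ and $\hat\nu\ge L$, so $\sigma^2/(2\hat\nu)\to1$ in probability.

The quadratic part of $T$ has bounded operator norm. By Lemma 2(b), the conditional power is $\Phi(\delta_n/\sqrt{2\hat\nu}-z_\alpha)+o_p(1)$. The bound on $\hat\nu$ in Lemma 6 completes the proof. ∎

**Proof of Corollary 2.** Otherwise, along a subsequence, the size is at most some $\alpha'\in(0,1)$ and $L/\nu(S')\le c^2<1$. Apply Theorem 2(a) at level $\alpha'$ along this subsequence. It gives $x-z_\alpha\le cx-z_{\alpha'}$ for every $x>0$, which fails for large $x$. ∎

**Proof of Corollary 3.** Components of $\beta_1$ beyond $l=n/2$ do not affect the data. Their squared norm is at most $(n/2)^{-2\omega}$, which is negligible relative to the claimed squared rates. Apply Theorem 1 with $L=n/2$, $A=I$ and $B=\operatorname{diag}(l^{2\omega})$. With $\mathcal W=\operatorname{span}(e_l)$, the three problems correspond to the pairs $(\{0\},\{0\})$, $(\{0\},\mathcal W)$ and $(\mathcal W,\mathcal W)$.

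For $N\le L$, let $A_N$ project onto the first $N$ coordinates. Let $\nu_N$ and $\kappa_N$ be the quantities of Theorem 1(c) for $A_N$, and put $u_N=\max(\sqrt{\nu_N},\kappa_N)$. In the honest problem, $H=n\operatorname{diag}(l^{-2a})$ and $1-R_l^2=l^{-2b}$. Hence
$$\nu_N=\frac1{n^2}\sum_{l\le N}\frac{l^{4a}}{1-R_l^4}\asymp \frac{N^{4a+2b+1}}{n^2},\qquad\kappa_N=\frac{N^{2a+2b}}n .$$
In the other two problems $J=0$, and $H$ equals $n\operatorname{diag}(l^{-2a})$ or $n\operatorname{diag}(l^{-2a-2b})$. In all three cases, $u_N\asymp N^{2a+g}/n$.

Every feasible $G$ satisfies $\operatorname{tr}G\le\operatorname{tr}(A_NG)+N^{-2\omega}$. By Theorem 1(c), $\rho_*^2\le3u_N+N^{-2\omega}$.

Conversely, the two matrices used for the lower bound in Theorem 1(c) can be taken to vanish outside the first $N$ coordinates. One of them has trace $u_N$. Multiply it by $\min(1,N^{-2\omega}/u_N)$. The result has $\operatorname{tr}(BG)\le1$ and, by Lemma 1(d), $q(G)\le1$. Hence $\rho_*^2\ge\min(u_N,N^{-2\omega})$.

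Take $N=\lfloor n^{1/(2\omega+2a+g)}\rfloor$, which is at most $n/2$ for large $n$. Then $\rho_*\asymp n^{-\omega/(2\omega+2a+g)}$, and Theorem 1(a) and (b) give the result. ∎
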